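\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\title{The Price of Heavy-Tailed Priors in Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heavy-tailed surrogates are used to make Bayesian optimization (BO) robust, but their regret guarantees weaken as the tails grow and do not cover polynomial tails. We determine what heavy tails cost for multiscale series priors with independent coefficients. In dimension $d$ and with smoothness $\nu<2$, the optimal Bayesian regret is, up to constant factors, $\sqrt T\sum_{m\le\log_2T}2^{-m/2}Q_m^{d/\nu}$, where $Q_m$ is the upper $2^{-m}$-quantile of the absolute value of a coefficient. The upper bound holds for every $\nu$. For all $\nu\ne2$, the optimal regret under $q$-exponential coefficients is $\Theta(\sqrt T)$ whatever the value of $q$. Student-$t$ coefficients with $\alpha$ degrees of freedom have a phase transition: the regret is $\Theta(\sqrt T)$ for $\alpha>2d/\nu$ and $\Theta(T^{d/(\alpha\nu)})$ for $\alpha<2d/\nu$. A single policy attains $O(\sqrt T)$ throughout the first regime without knowing the tail, even under symmetric Cauchy outliers.
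\end{abstract}

\section{Introduction}

Bayesian optimization (BO) places a prior on an unknown objective and uses noisy evaluations to approach its maximum. Its theory is built around Gaussian process (GP) priors. The general regret bound is $O(\sqrt{T\gamma_T\log T})$, where $\gamma_T$ is the maximum information gain \cite{srinivas,russo}. Rates within logarithmic factors of $\sqrt T$ are known for smooth processes in one dimension \cite{scarlett}, for Brownian motion \cite{wang}, and for sufficiently smooth Mat\'ern priors \cite{iwazaki}. A recent bound is $O(\sqrt{T\log T\log\log T})$ for Mat\'ern smoothness $\nu>2$, with $O(\sqrt{T\gamma_T\log T})$ for $\nu\le2$ \cite{pwucb}.

Several lines of work depart from Gaussianity. One allows heavy-tailed noise around a smooth objective \cite{chowdhury,zhong}. Another changes the surrogate, using Student-$t$ processes \cite{shah} or infinite GP mixtures \cite{zhang}. Our starting point is the work of Suwandi, Lin, Yin and Zoubir \cite{source}, who argue that an irregular objective calls for heavy tails in the surrogate itself. They give the GP predictive a $q$-exponential ($q$-ED) shape. Assuming that its tail probabilities are valid, they prove a finite-domain regret bound that exceeds the Gaussian one by $(\log T)^{1/q-1/2}$. They regard polynomial tails as an obstacle to regret analysis and leave the online choice of $q$ open. In nonparametric statistics, meanwhile, series priors with non-Gaussian coefficients are a standard model for functions with localized features \cite{lassas,agapiou1,agapiou2}, and they motivated the $q$-exponential process \cite{li}.

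Two questions remain. How much regret is unavoidable when the objective is actually drawn from such a prior? Must the optimizer know the tail? The only regret rates we know to apply are worst-case ones over smoothness classes \cite{liu,singh}. For tail index $\alpha$, their exponent is $(s+d)/(2s+d)$ with $s=\nu-d/\alpha$. This is about $0.82$ for $d=4$, $\nu=3/2$ and $\alpha=10$, where we show that the correct exponent is $1/2$.

Our contributions are the following.
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item We show that the tail enters the optimal regret through one functional of the coefficient quantiles $Q_m$,
\begin{equation}
\Phi(T)=\sqrt T\sum_{m=0}^{\lfloor\log_2T\rfloor}2^{-m/2}Q_m^{d/\nu}.
\label{eq:Phi}
\end{equation}
An explicit policy has Bayesian regret $O(\Phi(T))$ for every $\nu>0$ (Theorem~\ref{thm:upper}). For $\nu<2$, every policy has regret $\Omega(\Phi(T))$ (Theorem~\ref{thm:lower}). No logarithmic factors are hidden.
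\item We locate the point at which heavy tails begin to matter. The $q$-ED tails change only the constant, and so do polynomial tails of index above $2d/\nu$. Below that index the cost is polynomial, and we find its exact order (Corollary~\ref{cor:rates}).
\item We give one policy with regret $O(\sqrt T)$ for all $q$ and all tail indices above the threshold, so $q$ need not be learned to attain the optimal rate (Corollary~\ref{cor:universal}).
\end{itemize}

Section~\ref{sec:background} introduces the model. Section~\ref{sec:method} studies the prior near its maximizer and derives the policy and its regret bound. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} concludes.

\section{Background}
\label{sec:background}

\subsection{Bayesian Optimization (BO)}

The domain is the torus $\calX=\mathbb R^d/\mathbb Z^d$ with the maximum-norm distance. An objective $f$ is drawn from a prior. A policy chooses $x_1,\dots,x_T$ sequentially and observes $y_t=f(x_t)+\varepsilon_t$. Given $f$, the past and $x_t$, the noise $\varepsilon_t$ has a law that depends only on $x_t$, with mean zero and variance at most one.

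Let $x^*$ be a measurably chosen maximizer and $f^*=f(x^*)$. The \emph{gap} of a point is $g(x)=f^*-f(x)$, and that of a set is $g(S)=\inf_Sg$. Define
\[
R_T=\sum_{t=1}^Tg(x_t),\qquad \BR_T=\E R_T,
\]
where the expectation includes the draw of $f$. We write $\BR_T^*$ for the infimum of $\BR_T$ under standard Gaussian noise over all policies, which may know $T$ and the prior.

\subsection{Heavy-Tailed Series Priors}

Fix $\nu>0$ and put $a=d/\nu$ and $\Delta_j=2^{-j\nu}$. A \emph{cube of level $j$} is a closed dyadic cube of side $2^{-j}$. Let $\{\psi_\lambda\}$ be a dictionary of continuous functions, where $\psi_\lambda$ has level $|\lambda|\in\{0,1,\dots\}$ and support $S_\lambda$.

\begin{definition}[Series prior]
For independent copies $\xi_\lambda$ of a symmetric random variable $\xi$ with unbounded support,
\begin{equation}
f=\sum_\lambda\Delta_{|\lambda|}\,\xi_\lambda\psi_\lambda .
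\label{eq:prior}
\end{equation}
\end{definition}

An elliptical model, such as a Student-$t$ process, multiplies an entire Gaussian path by one random scale. In Eq.~\eqref{eq:prior}, a large coefficient instead produces a spike at one location and one scale.

We assume (\textbf{A1}) that there are constants $C_0,D,r_0\ge1$ and $c_0\in(0,1]$ with the following properties.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $|\psi_\lambda|\le1$, the diameter of $S_\lambda$ is at most $C_02^{-|\lambda|}$, and a cube of level $j$ meets at most $C_0$ supports of level $j$.
\item On a cube $I$ of level $j$, the functions of level below $j$ span a space $V_I$ of dimension at most $D$.
\item For all $x$ and $j\ge r_0$, some $\lambda$ with $j-r_0\le|\lambda|\le j$ has $|\psi_\lambda(x)|\ge c_0$.
\end{enumerate}
For the lower bounds we also assume (\textbf{A2}) that each $\psi_\lambda$ is $C^2$ with second derivatives at most $C_04^{|\lambda|}$ in absolute value, that the constant $1$ belongs to the dictionary, and that no point is critical for every $\psi_\lambda$.

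Periodic tensor cubic B-splines at all dyadic scales satisfy both assumptions. So do periodized Daubechies wavelets of class $C^2$, normalized in the supremum norm. For wavelets, (c) follows because the diagonal of the projection kernel at resolution $j$ is uniformly of order $2^{jd}$.

\begin{definition}[Ladder]
A \emph{ladder} for $\xi$ is a nondecreasing sequence $Q_0,Q_1,\ldots\ge1$ such that, for some $p>\max(1,a)$ and $C_1\ge1$,
\begin{equation}
\Pr(|\xi|>tQ_m)\le C_1t^{-p}2^{-m}\qquad(t\ge1,\ m\ge0).
\label{eq:ladder}
\end{equation}
We call $\xi$ \emph{regular} if its quantiles $Q_m=\inf\{u\ge1:\Pr(|\xi|>u)\le2^{-m}\}$ form a ladder.
\end{definition}

Regularity holds whenever $u^p\Pr(|\xi|>u)$ is eventually nonincreasing for some $p>\max(1,a)$. The condition $p>a$ is close to necessary: if $\E|\xi|^a=\infty$, the Borel--Cantelli lemma shows that the terms of Eq.~\eqref{eq:prior} do not tend to zero uniformly.

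A standard $q$-ED variable, $0<q\le2$, satisfies $|\xi|^q\sim\chi^2_1$ \cite{source}. It is regular, with $Q_m\asymp(m+1)^{1/q}$. A Student-$t$ variable with $\alpha>\max(1,a)$ degrees of freedom is regular, with $Q_m\asymp2^{m/\alpha}$.

Below, $c$ and $C$ are positive constants that may depend on $d$, $\nu$, the dictionary, the law of $\xi$ and the ladder. They never depend on $T$, on a level or on $m$.

\section{Quantile-Ladder Bayesian Optimization}
\label{sec:method}

Throughout this section we assume (\textbf{A1}) and fix a ladder. We describe the prior near its maximizer in \S~\ref{sec:prior}, specify the policy in \S~\ref{sec:policy}, and bound its regret in \S~\ref{sec:regret}.

\subsection{The Prior Near Its Maximizer}
\label{sec:prior}

For a cube $I$ of level $j$, call $\lambda$ \emph{local to $I$} if $|\lambda|\ge j$ and $S_\lambda$ is within distance $2^{-j}$ of $I$. Define
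\[
\rho(I)=C_0\sum_{k\ge j}\Delta_k\max\{|\xi_\lambda|:\lambda\text{ local to }I,\ |\lambda|=k\}.
\]
The sum of the local terms has supremum norm at most $\rho(I)$. Hence, on $I$, the function $f$ is within $\rho(I)$ of an element of $V_I$. Also, $I'\subset I$ implies $\rho(I')\le\rho(I)$. Put $\beta=\max_{r\ge0}(r+1)^22^{-r\nu}$ and $K_1=2C_0\beta$.

\begin{lemma}[Fine-scale tail bound]
\label{lem:tail}
For every cube $I$ of level $j$, $m\ge0$ and $t\ge1$,
\[
\Pr\bigl(\rho(I)>tK_1Q_m\Delta_j\bigr)\le Ct^{-p}2^{-m}.
\]
\end{lemma}
\begin{proof}
On this event, for some $r\ge0$, a local coefficient of level $j+r$ exceeds $tQ_m\beta2^{r\nu}/(r+1)^2$ in absolute value. There are at most $C2^{rd}$ such coefficients. Apply Eq.~\eqref{eq:ladder} and sum over $r$, using $p\nu>d$.
\end{proof}

In particular, $F=\rho(\calX)$ has finite moments of every order below $p$. Almost surely the series converges uniformly and $\|f\|_\infty\le F$.

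\begin{lemma}[Resampling]
\label{lem:resample}
Let $Z$ be a function of a fixed set of coefficients that bounds the supremum norm of their subseries, and let $z_0$ be a median of $Z$. For every set $S$, $h\ge0$ and $z>0$,
\[
\Pr\bigl(g(S)\le h,\ Z>z\bigr)\le2\sum_{k\ge0}\Pr(Z>2^kz)\,\Pr\bigl(g(S)\le h+2^{k+2}z+2z_0\bigr).
\]
\end{lemma}
\begin{proof}
Replace these coefficients by independent copies to obtain $f'$, $g'$ and $Z'$. The event $Z'\le z_0$ is independent of the original coefficients and has probability at least $1/2$. On this event, $g(S)\le h$ and $2^kz<Z\le2^{k+1}z$ imply $g'(S)\le h+2^{k+2}z+2z_0$. Since $f'$ has the law of $f$ and is independent of $Z$, summing over $k$ proves the claim.
\end{proof}

Let $N_j(h)$ be the number of cubes $I$ of level $j$ with $g(I)\le h$. The next lemma says that, on average, only boundedly many cubes compete for the maximum at each scale. Perturbing one coefficient to create a winner is the idea behind the isolation lemma of \cite{mvv}. For Brownian motion, a bound of this kind appears in \cite{grill}.

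\begin{lemma}[Isolation]
\label{lem:isolation}
For all $j\ge0$ and $u\ge1$,
\begin{align}
\E N_j(u\Delta_j)&\le Cu^a,\label{eq:count}\\
\sum_{|\lambda|=j}\Pr\bigl(g(S_\lambda)\le u\Delta_j,\ |\xi_\lambda|>u\bigr)&\le Cu^{a-p}.\label{eq:large}
\end{align}
\end{lemma}
\begin{proof}
Let $\bar n_j=\max_{i\le j}\E N_i(\Delta_i)$, so $1\le\bar n_j\le2^{jd}$. We first prove both inequalities with an extra factor $\bar n_j$.

Put $r=\lceil\nu^{-1}\log_2u\rceil$. If $r\le j$, passing to ancestors gives $N_j(u\Delta_j)\le2^{rd}N_{j-r}(\Delta_{j-r})$. If $r>j$, then $N_j(u\Delta_j)\le2^{rd}$. Thus $\E N_j(u\Delta_j)\le2^du^a\bar n_j$. Next apply Lemma~\ref{lem:resample} with $S=S_\lambda$, $Z=\Delta_j|\xi_\lambda|$ and $h=z=u\Delta_j$. By (a), the left side of Eq.~\eqref{eq:large} is at most
\begin{equation}
C\sum_{k\ge0}(2^ku)^{-p}\,\E N_j(C2^ku\Delta_j)\le C\bar n_ju^{a-p}.
\label{eq:selfbound}
\end{equation}

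It remains to bound $\bar n_j$. Let $E_\lambda$ be the event that some $x$ has $g(x)\le\Delta_{|\lambda|}$ and $|\psi_\lambda(x)|\ge c_0$. By (a) and (c), for $j\ge r_0$,
\[
N_j(\Delta_j)\le C\sum_{j-r_0\le|\lambda|\le j}\one_{E_\lambda}.
\]
Suppose that $E_\lambda$ holds with witness $x$ and that $|\xi_\lambda|\le u$. Resample $\xi_\lambda$ to obtain $f'$. With conditional probability $\pi_u=\Pr(\xi>u+1/c_0)>0$, the new coefficient has the sign of $\psi_\lambda(x)$ and absolute value above $u+1/c_0$. In that case $f'(x)>f^*$. Since $f'=f$ outside $S_\lambda$, every maximizer of $f'$ then lies in $S_\lambda$. Therefore
\[
\pi_u\Pr(E_\lambda,\ |\xi_\lambda|\le u)\le\Pr(x^*\in S_\lambda).
\]
The right side sums to at most $C_0$ over each level. Together with Eq.~\eqref{eq:selfbound}, this gives
\[
\E N_j(\Delta_j)\le C/\pi_u+C\bar n_ju^{a-p}.
\]
The same inequality is immediate for $j<r_0$. Fix $u$ so that $Cu^{a-p}\le1/2$ and take the maximum over levels up to $j$. We obtain $\bar n_j\le2C/\pi_u$.
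\end{proof}

Fix nested cubes $I_j^*\ni x^*$ and write $\rho_j^*=\rho(I_j^*)$. Large coefficients attract the maximizer, so Lemma~\ref{lem:tail} does not apply to $I_j^*$ directly.

\begin{lemma}[Fine scales at the maximizer]
\label{lem:argmax}
For all $j,m\ge0$ and $t\ge1$,
\[
\Pr\bigl(\rho_j^*>tK_1Q_m\Delta_j\bigr)\le Ct^{a-p}\,2^{-m}Q_m^a.
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:resample} with $S=I$, $h=0$, $Z=\rho(I)$ and $z=tK_1Q_m\Delta_j$. Lemma~\ref{lem:tail} gives $z_0\le C\Delta_j$. Sum over the cubes $I$ of level $j$. By Lemma~\ref{lem:tail} and Eq.~\eqref{eq:count}, the result is at most $C\sum_k(2^kt)^{-p}2^{-m}(2^ktQ_m)^a$. The sum converges because $p>a$.
\end{proof}

\subsection{The Search Policy}
\label{sec:policy}

The policy works in phases. Phase $i$ aims at accuracy $\Delta_i$ and searches each surviving cube once for each rung of the ladder. High rungs look for narrow, improbable spikes. Each search succeeds only with constant probability, but a broad peak can be found on many rungs, which is how we avoid logarithmic factors.

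The components have precedents in hierarchical search \cite{kleinberg,bubeck}, local linear models \cite{liu}, barycentric spanners \cite{awerbuch} and noisy knockout tournaments \cite{feige}. Set
\[
K=12D\,2^\nu,\qquad B=16(D+2^d),\qquad
l_m=\lceil\nu^{-1}\log_2(K_1Q_m)\rceil,\qquad M_i=\lfloor\log_2(T\Delta_i^2)\rfloor,
\]
and let $J$ be the largest $i$ with $M_i\ge0$. Note that $2^{l_md}\le CQ_m^a$. Phase $i\ge1$ inherits a list $\calL_i$ of cubes of level $i$, an incumbent $z_i$, and an estimate $b_i$ of $f^*$.

\medskip\noindent\textbf{Read.} The routine $\mathrm{Read}(x,h,k)$ queries $x$ up to $n=\lceil Bk/h^2\rceil$ times. It stops and returns $-\infty$ as soon as its running sum of $b_i-y$ exceeds $3Knh$. Otherwise it returns the average observation. Early stopping is disabled in phase $0$ and in round $0$ of the local search below. The \emph{score} of $x$ is the median of $2M_i+3$ calls of $\mathrm{Read}(x,\Delta_i,1)$.

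\medskip\noindent\textbf{Local search in a cube $I$.} Start with $X_0=I$. In round $r=0,\dots,i$, choose at most $D$ nodes $u_k\in X_r$ and functions $w_k\in V_I$ such that, on $X_r$,
\[
|w_k|\le1\qquad\text{and}\qquad v=\sum_kv(u_k)w_k\quad\text{for every }v\in V_I.
\]
Such nodes exist: take a basis of the restriction of $V_I$ to the compact set $X_r$, maximize the absolute interpolation determinant, and apply Cramer's rule. Set
\[
\hat f=\sum_k\mathrm{Read}\bigl(u_k,\Delta_r,(i-r+1)^2\bigr)\,w_k,\qquad
X_{r+1}=\Bigl\{x\in X_r:\hat f(x)\ge\max_{X_r}\hat f-6D\Delta_r\Bigr\}.
\]
The \emph{candidate} of $I$ is a maximizer of the last $\hat f$ over $X_i$. If any read returns $-\infty$, stop and take an arbitrary point of $I$ as the candidate.

\medskip\noindent\textbf{Sweep of depth $l$.} Given a cube of level $i$, run the local search in all its subcubes of level $i+l$. Then, for $s=1,\dots,l$, each subcube of level $i+l-s$ holds a contest. It applies $\mathrm{Read}(\cdot,\Delta_i,s^6)$ to the candidates of its $2^d$ children and keeps one with the largest result. The final candidate is the \emph{winner}.

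\medskip\noindent\textbf{Guards.} From the start of phase $i\ge1$, guard $i$ sums $b_i-y_t$ over all subsequent queries. It \emph{fires} when this sum exceeds $3KT\Delta_i$. The policy then abandons the search, switches off all guards of index at least $i$, and queries $z_i$ repeatedly. Guards of smaller index remain active and take priority.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Quantile-ladder BO (run under the guards and stopped after $T$ queries)}
\label{alg:main}
\KwIn{Budget $T$, dictionary, smoothness $\nu$, ladder $(Q_m)$}
Set $\calL_0=\{\calX\}$\;
\For{$i=0$ \KwTo $J$}{
For each $I\in\calL_i$ and $m=0,\dots,M_i$, run a sweep of depth $l_m$ in $I$ and score its winner\;
Let $b_{i+1}$ be the largest score and $z_{i+1}$ a point with that score\;
Let $\calL_{i+1}$ consist of the children of all $I\in\calL_i$ with a score of at least $b_{i+1}-12D\Delta_i$\;
}
In phase $J+1$, query $z_{J+1}$ repeatedly\;
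\end{algorithm}

\subsection{The Regret Bound}
\label{sec:regret}

\begin{theorem}[Upper bound]
\label{thm:upper}
Under (\textbf{A1}), for every $\nu>0$ and every ladder for $\xi$, Algorithm~\ref{alg:main} satisfies $\BR_T\le C\Phi(T)$.
\end{theorem}

\begin{proof}
Steps 1--4 concern a virtual run that completes phases $0,\dots,J$ without guards or a time limit. The actual run agrees with it until a guard fires or time $T$ is reached.

For $i\ge1$ let $e_i=\max\{|b_i-f^*|,g(z_i)\}$. Let $\calG_0$ be the sure event, and let $\calG_i$ be the event that $\calG_{i-1}$ holds and
\[
I_i^*\in\calL_i,\qquad e_i\le K\Delta_i,\qquad |\calL_i|\le2^dN_{i-1}(24D\Delta_{i-1}).
\]
This event is determined by the coefficients and the history before phase $i$. By Eq.~\eqref{eq:count}, the variable $Y_i=|\calL_i|\one_{\calG_i}$ has $\E Y_i\le C$.

\emph{Step 1: reads.} Draw all $n$ noise variables of a read in advance. Call the read \emph{$\eta$-accurate} if all their partial sums are at most $n\eta$ in absolute value. By Kolmogorov's inequality, this fails with conditional probability at most $1/(n\eta^2)$. An $\eta$-accurate read returns at most $f(x)+\eta$, and returns at least $f(x)-\eta$ unless it stops early.

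Now work on $\calG_i$ with $i\ge1$. Every read has $h\ge\Delta_i$. If $g(x)\le Kh$ and $\eta\le h$, an $\eta$-accurate read does not stop early, because its running sum is at most $2Knh+n\eta\le3Knh$.

To bound the cost of a read with early stopping enabled, sum the identity
\begin{equation}
g(x_t)=(b_i-y_t)+(f^*-b_i)+\varepsilon_t
\label{eq:identity}
\end{equation}
over all its queries but the last, and bound the last gap by $2F$. The maximal noise sum has expectation at most $2\sqrt n\le2nh$. Thus, wherever $x$ lies, the conditional expected regret of the read is at most $C(nh+F)\le C(k/h+F)$. A read with early stopping disabled has $h=1$ and regret at most $CkF$.

\emph{Step 2: the cost of a phase.} Put $U_i=\Delta_i^{-1}+(i+1)^2F$. On $\calG_i$, a local search has conditional expected regret at most $CU_i$, since $\sum_{r\le i}(i-r+1)^2/\Delta_r\le C/\Delta_i$. A sweep of depth $l$ therefore costs at most
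\[
CU_i\Bigl(2^{ld}+\sum_{s=1}^l2^{(l-s+1)d}s^6\Bigr)\le C2^{ld}U_i,
\]
and a score costs at most $C(M_i+1)U_i$.

Choose $p'\in(\max(1,a),p)$. Since $Y_i\le2^{id}$, H\"older's inequality gives
\[
\E[Y_iF]\le(\E Y_i)^{1-1/p'}\bigl(\E[Y_iF^{p'}]\bigr)^{1/p'}\le C2^{id/p'}.
\]
As $d/p'<\nu$, it follows that $\E[Y_iU_i]\le C/\Delta_i$. Hence the regret $W_i$ of virtual phase $i$ satisfies
\begin{equation}
\E[W_i\one_{\calG_i}]\le\frac C{\Delta_i}\Bigl((M_i+1)^2+\sum_{m\le M_i}Q_m^a\Bigr).
\label{eq:phasecost}
\end{equation}

\emph{Step 3: the probability that a phase fails.} Write $M=M_i$ and work on $\calG_i$. Call the sweep of rung $m$ in $I_i^*$ \emph{lucky} if
\begin{itemize}[itemsep=0pt]
\item each read in round $r$ of its local search in $I^*_{i+l_m}$ is $\Delta_r$-accurate, and
\item each read in its contest at $I^*_{i+l_m-s}$ is $(\Delta_i/s^2)$-accurate, for $s=1,\dots,l_m$.
\end{itemize}
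Given the coefficients and the past, the sweep is unlucky with probability at most $2(D+2^d)/B\le1/4$.

Suppose that the sweep is lucky and that $\rho:=\rho^*_{i+l_m}\le\Delta_i$. In any round of this local search in which no read stops early,
\begin{equation}
|\hat f-f|\le D(\Delta_r+\rho)+\rho\le3D\max(\Delta_r,\rho)\quad\text{on }X_r.
\label{eq:interp}
\end{equation}
By induction on $r$, we have $x^*\in X_{r+1}$ and $g\le12D\Delta_r=K\Delta_{r+1}$ on $X_{r+1}$, and no read in the next round stops early. The candidate thus has gap at most $6D\Delta_i$. Contest $s$ increases the gap along the ancestors of this cube by at most $2\Delta_i/s^2$. The winner therefore has gap at most $10D\Delta_i$.

Call a score \emph{reliable} if a majority of its reads are $\Delta_i$-accurate. A score is unreliable with conditional probability at most $2^{2M+3}B^{-M-2}\le4^{-M-2}$. Suppose that all scores are reliable and that some winner in $I_i^*$ has gap at most $10D\Delta_i$. That winner scores at least $f^*-11D\Delta_i$, and each point $x$ scores at most $f(x)+\Delta_i$. Hence $I_i^*$ is retained, $e_{i+1}\le12D\Delta_i$, and each retained cube has gap at most $24D\Delta_i$. So $\calG_{i+1}$ holds.

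Given the coefficients and the history before the phase, the last lucky rung equals $m$ with probability at most $4^{m-M}$. There is no lucky rung with probability at most $4^{-M-1}$. Since $K_1Q_m\Delta_{i+l_m}\le\Delta_i$, Lemma~\ref{lem:argmax} yields
\begin{align}
\Pr(\calG_i\setminus\calG_{i+1})
&\le\sum_{m\le M}4^{m-M}\Pr(\rho^*_{i+l_m}>\Delta_i)+4^{-M-1}+(M+1)4^{-M-2}\E Y_i\notag\\
&\le C2^{-M}Q_M^a.
\label{eq:fail}
\end{align}

\emph{Step 4: the size of a failure in phase $0$.} Here $M=M_0$ and no read stops early. By Eq.~\eqref{eq:interp}, the winner of a lucky sweep of rung $m$ has gap at most $10D\max(1,\rho^*_{l_m})$, however large $\rho^*_{l_m}$ is. Let $\gamma$ be this bound for the last lucky rung, or $2F$ if there is none. Let $\zeta$ be the largest absolute error of a score. Then $e_1\le\gamma+2\zeta$.

The majority bound above gives $\Pr(\zeta>t)\le(M+1)(4t^2)^{-M-2}$ for $t\ge1$. Summing Lemma~\ref{lem:tail} over the cubes of level $l_m$ and using $p>1$ gives $\E[\rho^*_{l_m};\rho^*_{l_m}>1]\le C2^{-m}Q_m^a$. Consequently,
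\begin{equation}
\E[e_1;\calG_1^c]\le C\Pr(\calG_1^c)+C\sum_{m\le M}4^{m-M}2^{-m}Q_m^a+C(M+1)4^{-M}\le C2^{-M}Q_M^a.
\label{eq:initial}
\end{equation}

\emph{Step 5: the actual run.} Let $\kappa$ be the largest $i\in\{1,\dots,J+1\}$ for which $\calG_i$ holds, with $\kappa=1$ if there is none. Let $H=2\max_{t\le T}|\sum_{s\le t}\varepsilon_s|$ for the noise of the actual run. Doob's inequality gives $\E H\le4\sqrt T$.

Split the actual queries into three consecutive, possibly empty, groups:
\begin{enumerate}[itemsep=0pt]
\item queries of phases below $\kappa$;
\item queries of phases at least $\kappa$, and queries ordered by guards of index at least $\kappa$;
\item queries ordered by guards of index below $\kappa$.
\end{enumerate}
Let $R^{(1)},R^{(2)},R^{(3)}$ be their regrets. Then $R^{(1)}\le\sum_{i\le J}W_i\one_{\calG_i}$. In the second group, apply Eq.~\eqref{eq:identity} with $i=\kappa$ to the queries preceding the one at which guard $\kappa$ fires or the group ends. Any queries after that one are at $z_\kappa$. Thus
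\[
R^{(2)}\le3KT\Delta_\kappa+2Te_\kappa+H+2F.
\]
If the third group is nonempty, let $k<\kappa$ be the smallest index of a guard that fires. Then $R^{(3)}\le KT\Delta_k$. Since guard $k$ fires, Eq.~\eqref{eq:identity} gives $3KT\Delta_k<R_T+KT\Delta_k+H$. Combining these two inequalities gives $R^{(3)}\le R^{(1)}+R^{(2)}+H$.

Now take expectations and use Eqs.~\eqref{eq:phasecost}, \eqref{eq:fail} and \eqref{eq:initial}. Since $T\Delta_{J+1}\le\sqrt T$ and $T\Delta_i2^{-M_i}\le2/\Delta_i$,
\[
\BR_T\le C\sqrt T+C\sum_{i=0}^J\frac1{\Delta_i}\Bigl((M_i+1)^2+\sum_{m\le M_i}Q_m^a\Bigr).
\]
Finally, $\Delta_i^{-1}\le\sqrt T\,2^{-M_i/2}$, and each integer equals $M_i$ for boundedly many $i$. Exchanging the sums gives $C\Phi(T)$.
\end{proof}

\begin{corollary}[No tail parameter is needed]
\label{cor:universal}
Run Algorithm~\ref{alg:main} with $Q_m^a=\max_{k\le m}2^{k/2}/(k+1)^2$. This one policy has $\BR_T=O(\sqrt T)$ whenever $\E|\xi|^p<\infty$ for some $p>\max(1,2d/\nu)$. In particular, this holds for every $q$-ED law.
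\end{corollary}
\begin{proof}
Since $p>2a$, we have $Q_m^{-p}\le C2^{-m}$, so Markov's inequality gives Eq.~\eqref{eq:ladder}. The sum in Eq.~\eqref{eq:Phi} is bounded, and the policy uses neither $p$ nor $C_1$.
\end{proof}

\begin{remark}[Impulsive outliers]
If the noise variance is at most $\sigma^2>1$, the proof goes through with $B$ multiplied by $\sigma^2$. Suppose instead that the noise is symmetric with $\Pr(|\varepsilon|>t)\le C/t$ for a known $C$. This includes Gaussian noise with Cauchy spikes at any location-dependent rate. The median of five repeated observations has symmetric error with tail $O(t^{-3})$, and hence bounded variance. Using these medians as observations preserves Theorem~\ref{thm:upper} and Corollary~\ref{cor:universal}.
\end{remark}

\section{Lower Bounds and the Phase Transition}
\label{sec:lower}

\subsection{The Cost of Hidden Spikes}

Consider a spike of height about $h$ at one location. Checking for it costs regret of order $1/h$, and missing it costs $Th$. These costs balance when its probability is $2^{-m}\approx1/(Th^2)$. For $\nu<2$, we show that about $Q_m^a$ such locations exist at every height $h$. Part (iii) below uses instead a perturbation of size $T^{-1/4}$, as in \cite{shamir,scarlett}.

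\begin{theorem}[Lower bounds]
\label{thm:lower}
Assume (\textbf{A1}) and (\textbf{A2}), and let $\xi$ be regular with quantiles $Q_m$. For all sufficiently large $T$:
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $\BR_T^*\ge c\,Q^a_{\lfloor\log_2T\rfloor}$ for every $\nu>0$;
\item $\BR_T^*\ge c\,\Phi(T)$ if $\nu<2$;
\item $\BR_T^*\ge c\sqrt T$ if $\nu>2$ and $\xi$ has a density bounded away from zero on compact sets.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a policy. For an objective $f$, let $n_f(S)$ be the expected number of queries in $S$, and put $\tau_f(h)=n_f(\{g\ge h\})$. The expected regret on $f$ is
\begin{equation}
R(f)=\int_0^\infty\tau_f(h)\,dh.
\label{eq:layer}
\end{equation}
The Kullback--Leibler divergence between the runs on $f$ and $f'$ is $\frac12\E_f\sum_t(f-f')(x_t)^2$. By Pinsker's inequality, if it is at most $1/8$, then
\begin{equation}
|n_f(S)-n_{f'}(S)|\le T/4\quad\text{for every measurable }S.
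\label{eq:pinsker}
\end{equation}

\emph{Step 1: the near-optimal volume.} For $|y|\le2^{-j}$, maximality of $x^*$ gives
\begin{equation}
g(x^*+y)\le2f(x^*)-f(x^*+y)-f(x^*-y)\le C\sum_{k\le j}4^{k-j}\rho_k^*.
\label{eq:second}
\end{equation}
For the last inequality, the levels at least $j$ contribute at most $4\rho_j^*$. At each level $k<j$, boundedly many terms contribute, all local to $I_k^*$, and (\textbf{A2}) bounds their second differences.

By Lemma~\ref{lem:argmax}, $\Pr(\rho_k^*>t\Delta_k)\le Ct^{a-p}$ for $t\ge1$. If $\nu<2$, a union bound shows that, with probability at least $1/2$, we have $\rho_k^*\le C2^{(2-\nu)(j-k)/2}\Delta_k$ for all $k\le j$. On this event the right side of Eq.~\eqref{eq:second} is at most $C\Delta_j$. Hence
\begin{equation}
\E\,\mathrm{vol}\{g\le h\}\ge ch^a
\label{eq:volume}
\end{equation}
for all $h\in(0,1]$. For arbitrary $\nu$, Eq.~\eqref{eq:volume} holds at $h=1$ because $f$ is continuous.

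\emph{Step 2: places to hide a spike.} Let $h\le1$ satisfy Eq.~\eqref{eq:volume}, and put $m=\lfloor\log_2(Th^2)\rfloor$. We will choose a small constant $\theta\in(0,1)$ and then a large constant $m_0$, and assume $m\ge m_0$. Recall that $Q_m\to\infty$.

Let $j$ be the largest integer with $\Delta_jQ_m\ge4h/c_0$. Then $h/\Delta_j\asymp Q_m$. For large $m_0$ we have $j\ge r_0$ and $\theta h\ge\Delta_j$. Call an index $\lambda$ with $j-r_0\le|\lambda|\le j$ \emph{eligible} if
\begin{itemize}[itemsep=0pt]
\item some $x$ has $g(x)\le h$ and $|\psi_\lambda(x)|\ge c_0$,
\item $g(S_\lambda)>\theta h$, and
\item $|\xi_\lambda|\le Q_m/2$.
\end{itemize}
By (c), the supports that satisfy the first condition cover $\{g\le h\}$. Each has volume at most $C2^{-jd}$, so their expected number is at least $c2^{jd}h^a\ge cQ_m^a$. By Eq.~\eqref{eq:count}, the expected number violating the second condition is at most $C\E N_j(\theta h)\le C\theta^aQ_m^a$. By Eq.~\eqref{eq:large} with $u=Q_m/2$, the expected number satisfying the first and violating the third is at most $C$. Choosing $\theta$ and then $m_0$ gives
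\begin{equation}
\sum_\lambda\Pr(\lambda\text{ is eligible})\ge cQ_m^a.
\label{eq:eligible}
\end{equation}

\emph{Step 3: checking or missing.} Put $t_0=(2C_1)^{1/p}$. Eq.~\eqref{eq:ladder} gives $\Pr(|\xi|>t_0Q_m)\le2^{-m-1}$, so $Q_{m+1}\le t_0Q_m$. Since $Q_m>1$, we also have $\Pr(|\xi|\ge Q_m)\ge2^{-m}$. By symmetry,
\[
\pi:=\Pr(Q_m\le\xi\le t_0Q_m)\ge2^{-m-2}.
\]
Let $\lambda$ be eligible with witness $x$, and resample $\xi_\lambda$ to obtain $f'$. With conditional probability $\pi$, the new coefficient has the sign of $\psi_\lambda(x)$ and absolute value in $[Q_m,t_0Q_m]$. On that event,
\[
f'(x)\ge f(x)+c_0\Delta_jQ_m/2\ge f^*+h,\qquad |f'-f|\le Ch\one_{S_\lambda}.
\]
So $f'$ is maximized in $S_\lambda$ and has gap at least $h$ outside it. If $n_f(S_\lambda)\le c/h^2$ for a small enough $c$, then $n_f(S_\lambda)\le T/4$ and Eq.~\eqref{eq:pinsker} applies, which gives $\tau_{f'}(h)\ge T/2$. Whatever the value of $n_f(S_\lambda)$, we therefore have on that event
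\[
1\le Ch^2n_f(S_\lambda)+\frac2T\,\tau_{f'}(h)\,\one\{x^*(f')\in S_\lambda\}.
\]
Take expectations, divide by $\pi$, and use that $f'$ has the law of $f$. Since $2/(\pi T)\le8h^2$,
\[
\Pr(\lambda\text{ is eligible})\le Ch^2\,\E[n_f(S_\lambda);\lambda\text{ is eligible}]+8h^2\,\E[\tau_f(h);x^*\in S_\lambda].
\]
The supports under consideration have bounded overlap, and the eligible ones lie in $\{g\ge\theta h\}$. Summing over $\lambda$ and using Eq.~\eqref{eq:eligible}, we obtain
\begin{equation}
\E\tau_f(\theta h)\ge cQ_m^a/h^2.
\label{eq:tau}
\end{equation}

Taking $h=1$ and using Eq.~\eqref{eq:layer} proves (i). If $\nu<2$, integrate Eq.~\eqref{eq:tau} over $\sqrt{2^{m_0}/T}\le h\le1$ to get
\[
\BR_T\ge c\sqrt T\sum_{m=m_0}^{\lfloor\log_2T\rfloor-1}2^{-m/2}Q_m^a.
\]
The omitted terms of $\Phi(T)$ are at most a constant times the first and last retained terms, because $Q_{m+1}\le t_0Q_m$. This proves (ii).

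\emph{Step 4: smooth priors.} Let $\nu>2$. Lemma~\ref{lem:argmax} and the Borel--Cantelli lemma give $\sum_k4^k\rho_k^*<\infty$ almost surely. By Eq.~\eqref{eq:second}, the ratio $g(x^*+y)/|y|^2$ is almost surely bounded in $y$.

By (\textbf{A2}) and countability, some fixed dictionary element $\psi$ has $\nabla\psi(x^*)\ne0$ with positive probability. Write $f=f_0+s\psi+b$, where $b$ is the constant term and $f_0,s,b$ are independent. The function $G(s)=\max(f_0+s\psi)$ is convex and $1$-Lipschitz. Since $s$ has a density, $G$ almost surely has a second-order expansion at $s$, and $G'(s)=\psi(x^*)$. Put
\[
r(\delta)=G(s+\delta)-G(s)-\delta G'(s).
\]
Then $r(\delta)/\delta^2$ is almost surely bounded above on $\mathbb R\setminus\{0\}$. If $\nabla\psi(x^*)\ne0$, evaluating at $x^*+\eta\delta\nabla\psi(x^*)$ for a small $\eta>0$ shows that it is also bounded away from zero for $0<|\delta|\le1$. Hence, for some constant $L\ge1$, the following event $\mathcal A$ has positive probability:
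\[
|s|,|b|\le L,\qquad r(\delta)\le L\delta^2\ \text{ for all }\delta,\qquad r(\delta)\ge\delta^2/L\ \text{ for }|\delta|\le1.
\]

On $\mathcal A$, let $\chi=\psi-G'(s)$ and $f_\delta=f+\delta\chi$. The gap function of $f_\delta$ is $g_\delta=g-\delta\chi+r(\delta)$. It is nonnegative for every $\delta$, which forces $\chi^2\le4Lg$.

Take $\delta=T^{-1/4}$ and $S=\{g\le\delta^2/(16L^3)\}$. On $S$ we have $g_\delta\ge\delta^2/(2L)$. The divergence between the runs on $f$ and $f_\delta$ is at most $2L\delta^2R(f)$. If $R(f)\le c\sqrt T$ for a small enough $c$, then $n_f(S)\ge3T/4$, and Eq.~\eqref{eq:pinsker} gives $R(f_\delta)\ge\sqrt T/(4L)$. Thus
\[
R(f)+R(f_\delta)\ge c\sqrt T\quad\text{on }\mathcal A.
\]

Integrate this inequality over $\mathcal A$ against the law of $f_0$ and Lebesgue measure in $(s,b)$. For fixed $f_0$, the map $(s,b)\mapsto(s+\delta,b-\delta G'(s))$ is injective, preserves Lebesgue measure, and sends $[-L,L]^2$ into $[-L-1,L+1]^2$. The prior density of $(s,b)$ is bounded away from zero on the larger square. Each of the two integrals on the left is therefore at most $C\,\BR_T$, which proves (iii).
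\end{proof}

\subsection{From $q$-Exponential to Polynomial Tails}

\begin{corollary}[The price of the tail]
\label{cor:rates}
Assume (\textbf{A1}) and (\textbf{A2}). If $\nu<2$ and $\xi$ is regular, then $\BR_T^*\asymp\Phi(T)$, and
\[
\BR_T^*=O(\sqrt T)\quad\Longleftrightarrow\quad\int_0^\infty\sqrt{\Pr(|\xi|^{d/\nu}>u)}\,du<\infty.
\]
For $q$-ED and Student-$t$ coefficients, $\BR_T^*$ has the orders in Table~\ref{tab:rates}.
\end{corollary}
\begin{proof}
The first claim combines Theorems~\ref{thm:upper} and \ref{thm:lower}(ii). For $u\ge1$, we have $Q_m^a>u$ exactly when $2^{-m}<\Pr(|\xi|^a>u)$. Hence $\sum_m2^{-m/2}\one\{Q_m^a>u\}\asymp\sqrt{\Pr(|\xi|^a>u)}$, and integrating in $u$ gives the criterion.

For the upper bounds in the table, substitute $Q_m\asymp(m+1)^{1/q}$ or $Q_m\asymp2^{m/\alpha}$ into Eq.~\eqref{eq:Phi}. The lower bounds come from Theorem~\ref{thm:lower}: parts (ii) and (iii) for the first two rows, part (ii) for the third, and part (i) for the fourth.
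\end{proof}

\begin{table}[h]
\centering
\caption{Optimal Bayesian regret. In the Student-$t$ rows, $\alpha>\max(1,d/\nu)$. All upper bounds hold for every $\nu>0$.}
\label{tab:rates}
\begin{tabular}{llc}
\toprule
Coefficient law & $\BR_T^*$ & Lower bound holds for\\
\midrule
$q$-ED, any $0<q\le2$ & $\Theta(\sqrt T)$ & $\nu\ne2$\\
Student-$t$, $\alpha>2d/\nu$ & $\Theta(\sqrt T)$ & $\nu\ne2$\\
Student-$t$, $\alpha=2d/\nu$ & $\Theta(\sqrt T\log T)$ & $\nu<2$\\
Student-$t$, $\alpha<2d/\nu$ & $\Theta(T^{d/(\alpha\nu)})$ & all $\nu$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Why $q$ leaves the rate unchanged]
For a $q$-ED law, $Q_m$ has the order of the confidence width of \cite{source} at failure probability $2^{-m}$. Their regret bound is multiplied by the width at $m\asymp\log T$. In Eq.~\eqref{eq:Phi}, rung $m$ has weight $2^{-m/2}$, because extreme quantiles are needed only where the gap is large and few queries suffice.
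\end{remark}

\section{Conclusion}
\label{sec:conclusion}

For series priors with $\nu<2$, the optimal Bayesian regret is a weighted sum of powers of the coefficient quantiles. At every smoothness, $q$-exponential tails and polynomial tails of index above $\max(1,2d/\nu)$ permit regret $O(\sqrt T)$ with one policy. Heavier tails force a search for narrow spikes, whose cost we determined up to constants.

Two boundary cases remain open: the $\sqrt T$ lower bound at $\nu=2$, and the logarithmic factor at $\alpha=2d/\nu$ when $\nu\ge2$. Our priors are multiscale series, so the theorems do not cover stationary Mat\'ern processes. The policy was designed for its rate, and we have not optimized its constants or tested it numerically.

\end{document}
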